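# Market share maximizing CAV fleets may need infinitely many routing patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

A fleet of autonomous vehicles (CAVs) can retain reluctant customers by randomizing its routing. Jamróz, Kucharski and Watling asked whether two routing patterns are the most cost-efficient form of such randomization, and left the case of heterogeneous drivers open. We study this question in their model, with a continuum of drivers and parallel routes.

Consider two routes, both used at Wardrop equilibrium, whose delays are polynomials of degree at most four with nonnegative coefficients. We prove a dichotomy. If one explicit function of the delays is convex, two patterns suffice for every population. Otherwise some population can be fully retained only with uncountably many patterns. In fact, on a fixed interval of flows, any prescribed distribution can be forced by the choice of the population. The second case occurs for ordinary quartic BPR delays. Distributions can likewise be forced on three or more identical routes with delay $1+q$.

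For suitable populations in these examples, a fleet limited to $N$ patterns loses a market share of order at least $N^{-2}$. In the two-route examples this order is exact.

## 1 Introduction

A human driver (HDV) who does not know which route will be congested must settle for an expected travel time. A fleet operator who creates the congestion has no such handicap. Jamróz, Kucharski and Watling [1] showed that the operator can use this advantage to keep even those drivers who dislike automated driving. Their example tosses a coin between two routing patterns.

Open Problem 6.1 of [1] asks whether two patterns are the most cost-efficient choice. It points to evidence that they are when delays are strictly convex, and leaves heterogeneous populations open. We take the cost to be the mean travel time and the constraint to be that no member defects, following Stage 4 in Section 6.4 of [1].

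We find that two patterns, or any countable number of them, may fail even to satisfy the constraint. The two-route results below assume that both routes are used at Wardrop equilibrium.

- **Two routes.** For polynomial delays of degree at most four with nonnegative coefficients, either two patterns always suffice or some population requires uncountably many. Convexity of a single function decides which (Theorem 4.4).
- **BPR delays.** Two patterns suffice on all pairs of BPR routes with common exponent $d\ge1$ if and only if $d\le2$ (Corollary 4.5). For each $d>2$ there is a network on which, for a nonempty open set of continuous populations, every cheapest full-share routing uses uncountably many patterns (Theorem 4.6).
- **More routes.** On $R\ge3$ routes with delay $1+q$, the flow on the busiest route can be forced to have any prescribed distribution on an explicit interval (Theorem 5.1).
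- **Finitely many patterns.** When the prescribed distribution is uniform, $N$ patterns lose a market share of order at least $N^{-2}$. On two routes the loss has exactly this order (Theorem 6.1).

Section 2 sets up the model and Section 3 develops the tool behind the lower bounds. Sections 4 and 5 treat two routes and more routes, respectively. Section 6 contains the quantitative bounds and Section 7 gives numerical scenarios. We conclude in Section 8. One elementary inequality is proved in the Appendix.

### 1.1 Background

The evidence for two patterns comes from Jamróz and Kucharski [2, Appendix A.2]. They show that a fleet which maximizes human travel time on two routes randomizes between its two extreme assignments. That fleet has no customers to satisfy. The later study [3] tests randomized heuristics for market share by simulation on two equivalent routes. We know of no earlier lower bound beyond the example in [1] where one pattern is not enough.

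In related problems a bounded number of patterns does suffice. Zhu and Savla [4, Theorem 1] prove this for optimal route recommendations with polynomial delays. Koessler, Scarsini and Tomala [5] prove it for optimal Bayes correlated Wardrop equilibria with finitely many populations. Both arguments rest on having finitely many moment constraints, whereas a fleet faces one constraint for each type of driver.

Outside routing, Stein, Ozdaglar and Parrilo [6] found extreme correlated equilibria with infinite support in a polynomial game. Gale and Gross [7] built zero-sum games with prescribed unique solutions by designing the payoff. In our constructions the network is fixed and only the drivers' attitudes vary.

Two of our tools are borrowed. Proposition 3.1 is the mixed version of the feasibility criterion [1, Theorem 4.3] and follows from Strassen's theorem [9]. Our certificates are an instance of weak linear programming duality, similar to the price functions of Dworczak and Martini [8].

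## 2 Model formulation and research questions

Drivers $i\in[0,1]$ travel on $R$ parallel routes with continuous, strictly increasing delays $t_r:[0,1]\to(0,\infty)$. A **discount factor profile** is a nonincreasing function $\gamma:[0,1]\to(0,\infty)$, so the most reluctant drivers come first.

### 2.1 Mixed routings

A **mixed routing** consists of a probability space $(\Omega,\mathbb P)$ of days and measurable assignment plans $\mu(\omega,i,r)\ge0$ with $\sum_r\mu(\omega,i,r)=1$. The flows, the mean time of driver $i$ and the best expected time of an HDV are

$$q_r(\omega)=\int_0^1\mu(\omega,i,r)\,di,\qquad T(i)=\mathbb E\sum_r\mu(\omega,i,r)\,t_r(q_r),\qquad t_{min}=\min_r\mathbb E\,t_r(q_r).$$

The **cost** is $\overline T=\int_0^1T(i)\,di$. A **pattern** is a flow vector $\mathbf q=(q_1,\dots,q_R)$. A routing uses at most $N$ (respectively, countably many) patterns if the law of $\mathbf q$ is carried by at most $N$ (respectively, at most countably many) points. Reshuffling drivers within a pattern does not count as a new pattern.

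### 2.2 Equilibria

As in [1], the disutility of a CAV is $\gamma(i)T(i)$ and that of an HDV is $t_{min}$.

**Definition 2.1 (Equilibrium).** An equilibrium is a mixed routing together with a measurable set $H$ of human drivers such that:

i) $\gamma(i)T(i)\le t_{min}$ for almost every $i\notin H$;

ii) for $i\in H$, the plan $\mu(\omega,i,\cdot)$ does not depend on $\omega$ and uses only routes with expected time $t_{min}$.

Its **market share** is $1-|H|$. It is a **full-share** equilibrium if $|H|=0$.

**Remark 2.2.** In [1] human drivers must also have no incentive to join. This does not change the best attainable share. The fleet can offer each of them the plan they already follow. Those with $\gamma\le1$ can then be enrolled with no change in traffic, and the others decline.

### 2.3 Research questions

- **(Q1)** On which networks do two patterns suffice for every population?
- **(Q2)** Which day-to-day distributions of flows can market share maximization force?
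- **(Q3)** How much does a fleet lose by using only $N$ patterns?

## 3 Feasibility and certificates

For a pattern $\mathbf q$, let $\tau_{\mathbf q}$ be the quantile function of the measure $\sum_rq_r\delta_{t_r(q_r)}$. It lists the places on the roads from fastest to slowest. Put

$$L_{\mathbf q}(m)=\int_0^m\tau_{\mathbf q}(i)\,di,\qquad L=\mathbb E L_{\mathbf q},\qquad A(m)=\int_0^m\frac{di}{\gamma(i)}.$$

Each $L_{\mathbf q}$ is convex and piecewise linear, with at most $R-1$ kinks. No group of drivers can do better than take the fastest places, so

$$\int_0^mT(i)\,di\ge L(m). \tag{1}$$

The **priority routing** of a law of $\mathbf q$ gives driver $i$ the time $\tau_{\mathbf q}(i)$ every day, with ties broken by route number.

**Proposition 3.1 (Feasibility of a law).** A law of $\mathbf q$ belongs to a full-share equilibrium if and only if

$$L\le t_{min}A\quad\text{on }[0,1]. \tag{2}$$

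If full share is attainable, a cheapest full-share equilibrium exists.

*Proof.* Necessity follows from (1). For sufficiency we use Strassen's theorem ([9], see also [10, Section 4.A]). It states that if bounded quantile functions satisfy $\int_0^mX\le\int_0^mY$ for all $m$, then the corresponding random variables can be coupled with $\mathbb E[X\mid Y]\le Y$.

Apply it to $X(j)=\mathbb E\tau_{\mathbf q}(j)$ and $Y(i)=t_{min}/\gamma(i)$. Draw $j$ given $X$ and, independently, $i$ given $Y$. This couples two uniform indices so that $\mathbb E[X(j)\mid i]\le Y(i)$. Give driver $i$ the conditional average of the priority plans of $j$. The flows are unchanged and $T(i)\le Y(i)$.

Finally, $L_{\mathbf q}(m)$ is continuous in $\mathbf q$. Hence the laws satisfying (2) form a weakly compact set, on which $\overline T=L(1)$ is continuous. ∎

**Definition 3.2 (Certificate, tight law).** A certificate consists of a finite measure $\lambda$ on $[0,1]$ and numbers $c_r>0$ such that, with $w(i)=\lambda([i,1])$,

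$$F(\mathbf q):=\int L_{\mathbf q}\,d\lambda-\sum_rc_rt_r(q_r)=\int_0^1w\,\tau_{\mathbf q}\,di-\sum_rc_rt_r(q_r)\ \ge\ 0$$

for every pattern. A law $\pi$ is **tight** if it is carried by $\{F=0\}$ and gives all routes the same mean time $t^\pi$. Its **induced profile** is $\gamma(i)=t^\pi/\mathbb E_\pi\tau_{\mathbf q}(i)$.

Every bounded, nonincreasing $w\ge0$ arises from some $\lambda$, up to a null set. We write $|\lambda|$ for the total mass. The **deficit** of a routing is

$$\varepsilon=\int_0^1\Big(\frac{T(i)}{t_{min}}-\frac1{\gamma(i)}\Big)^+di.$$

**Proposition 3.3 (Rigidity).** Let $\gamma$ be induced by a tight law $\pi$.

i) The priority routing of $\pi$ is a full-share equilibrium.

ii) In every full-share equilibrium, $F(\mathbf q)=0$ almost surely, all routes have mean time $t_{min}$, and $L=t_{min}A$ on the support of $\lambda$.

iii) Suppose that, as measures on an open interval $J$, we have $\lambda\ge\lambda_0\,dm$ and $A''\ge A_0\,dm$, with $\lambda_0,A_0>0$. Then every routing with at most $N$ patterns has

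$$\varepsilon\ge\frac{\lambda_0A_0|J|^3}{24\,|\lambda|\,R^2N^2}.$$

*Proof.* Part i) holds because $\gamma T=t^\pi$ under the priority routing.

For an arbitrary routing, the continuous function $g=A-L/t_{min}+\varepsilon$ is nonnegative by (1). Tightness gives $\int A\,d\lambda=\sum_rc_r$. Also $\int L\,d\lambda=\mathbb EF+\sum_rc_r\mathbb Et_r$. Therefore

$$\int g\,d\lambda+\frac{\mathbb EF}{t_{min}}+\sum_rc_r\Big(\frac{\mathbb Et_r}{t_{min}}-1\Big)=\varepsilon|\lambda|. \tag{3}$$

All terms on the left are nonnegative. Taking $\varepsilon=0$ proves ii).

With $N$ patterns, $J$ splits into at most $RN$ intervals on which $L$ is affine. On such an interval of length $h$ we have $g\ge0$ and $g''\ge A_0$. Expanding about the midpoint gives $\int g\ge A_0h^3/24$ over that interval. The cubes of the lengths sum to at least $|J|^3/(RN)^2$, so (3) proves iii). ∎

## 4 Two routes

For two routes we always assume that the delays are convex, $C^1$ on $[0,1]$ and $C^2$ on $(0,1]$, and that

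$$t_1(0)<t_2(1),\qquad t_2(0)<t_1(1).$$

Thus the Wardrop equilibrium $\mathbf q^*$ uses both routes. Its travel time is denoted $t^*$.

Route $r$ is strictly faster when its flow $x$ lies in $[0,q_r^*)$. On this interval define

$$D_r(x)=t_{3-r}(1-x)-t_r(x),\qquad \psi_r(x)=\frac{t_r(x)}{D_r(x)}.$$

Write $f,f',f''$ for $t_r$ and its derivatives at $x$. Write $s,s',s''$ for $t_{3-r}$ and its derivatives at $y=1-x$. With $D=s-f$ and $S=f'+s'$,

$$\psi_r'=\frac{f's+fs'}{D^2}>0,\qquad D^3\psi_r''=(f''s-fs'')D+2S(f's+fs')\ \ge\ f\,\big[2S^2-(s''-f'')D\big]. \tag{4}$$

In particular, $\psi_r$ increases, and it tends to infinity at $q_r^*$.

### 4.1 Weighting days by the gap between the routes

The conditions of Definition 2.1 and inequality (2) are homogeneous in $\mathbb P$. We may therefore use any finite nonzero weights on days and normalize at the end.

Let $d\sigma=|t_1(q_1)-t_2(q_2)|\,d\mathbb P$ and $\Omega_r=\{q_r<q_r^*\}$. Let $\sigma_r$ be the image of $\sigma|_{\Omega_r}$ under $q_r$. The mean time of the day's faster route is

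$$\phi=\int\psi_1\,d\sigma_1+\int\psi_2\,d\sigma_2+t^*\,\mathbb P(\mathbf q=\mathbf q^*),$$

and

$$\begin{gathered}T(i)=\phi+\sum_r\int_{\Omega_r}\mu(\omega,i,3-r)\,d\sigma,\qquad \mathbb Et_r=\phi+|\sigma_{3-r}|,\\ L(m)=m\phi+\int(m-x)^+\,d(\sigma_1+\sigma_2)(x).\end{gathered}\tag{5}$$

To **pool** a subset of $\Omega_r$ is to replace it by one day of the same $\sigma$-mass, whose plan is the $\sigma$-average of the old plans. The new flow is the $\sigma$-average of the old flows, and human drivers keep their plans. By (5), pooling changes $T(i)$ and $\mathbb Et_r$ only through $\phi$.

**Theorem 4.1 (Two patterns suffice).** Suppose $\psi_1$ and $\psi_2$ are convex. For every profile and every equilibrium there is an equilibrium with the same set $H$ and at most two patterns, in which no driver has a larger mean travel time.

*Proof.* If $\sigma=0$, there is only one pattern. Otherwise attach the days with $\mathbf q=\mathbf q^*$ to a set $\Omega_r$ of positive measure. This divides the days, up to a null set, into at most two blocks $B_r$ of positive $\sigma$-mass. We replace each block by one day.

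Let $\bar f<\bar s$ be the conditional mean times of routes $r$ and $3-r$ on $B_r$. Let $\bar x$ be the pooled flow on route $r$. Jensen's inequality gives

$$\frac{\bar f}{\bar s-\bar f}\ \ge\ \frac1{|\sigma_r|}\int\psi_r\,d\sigma_r\ \ge\ \psi_r(\bar x). \tag{6}$$

So there is $x^\circ\in[\bar x,q_r^*)$ with $\psi_r(x^\circ)=\bar f/(\bar s-\bar f)$.

Let $h$ be the human flow on route $3-r$. We claim that $x^\circ\le1-h$. This is clear if $1-h\ge q_r^*$. Otherwise $q_r\le1-h<q_r^*$ on all days. Then the first inequality in (6) is an equality, and $\psi_r(x^\circ)\le\psi_r(1-h)$.

We may therefore take the pooled plan and move fleet members to route $r$ until its flow is $x^\circ$. By the choice of $x^\circ$, the two travel times become $\rho\bar f$ and $\rho\bar s$ for some $\rho>0$.

To see that $\rho\le1$, put $x'=\mathbb E[q_r\mid B_r]$. Convexity of the delays gives $t_r(x')\le\bar f$ and $t_{3-r}(1-x')\le\bar s$. Use the first inequality if $x^\circ\le x'$, and the second otherwise.

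Give the new day weight $\mathbb P(B_r)/\rho$. Then $\phi$ and $|\sigma_r|$ are unchanged. By (5), both route means are unchanged and no $T(i)$ increases, so we have an equilibrium. The total weight is at least $1$, so normalizing does not increase any mean time. ∎

### 4.2 Forcing a prescribed distribution

**Theorem 4.2 (Prescribed law on two routes).** Suppose $\psi_2$ is strictly convex. Suppose also that $\psi_1''<0$ on $[\alpha,\beta]$, where $0<\alpha<\beta<q_1^*$, and that

$$\alpha\max_{[0,\alpha]}\psi_1'<1+\psi_1(\alpha). \tag{7}$$

Then there is $z\in(0,q_2^*)$ with the following property. For every probability measure $\nu$ on $[\alpha,\beta]$ there is a profile for which full share is attainable and all full-share equilibria have the same law of flows. This law is a mixture, with positive weights, of $q_1\sim\nu$ and $q_2=z$.

In particular, if $\nu$ has no atoms, no routing with countably many patterns attains full share.

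*Proof.* **The certificate.** Choose $p>\max_{[0,\alpha]}\psi_1'$ with $\alpha p<1+\psi_1(\alpha)$, and choose $0<m_0<\min(\alpha,q_2^*)$. For a parameter $p_0\ge0$ put

$$w=p_0\mathbf 1_{[0,m_0]}+p\,\mathbf 1_{[0,\alpha]}+\psi_1'\,\mathbf 1_{(\alpha,\beta]},\qquad U(x)=\int_x^1w.$$

The function $w$ is nonincreasing, so $U$ is convex.

The sum $\psi_1+U$ strictly decreases before $\alpha$, is constant on $[\alpha,\beta]$, and strictly increases afterwards. Its minimum is $c_2:=\psi_1(\beta)$.

The sum $\psi_2+U$ has a unique minimizer $z$. Call its minimum $c_1>0$. As a function of $p_0$, the number $c_1$ is continuous. It is at most $\psi_2(m_0)+U(m_0)$, which does not depend on $p_0$.

Now $U(0)=p_0m_0+p\alpha+c_2-\psi_1(\alpha)$. This is less than $1+c_2$ at $p_0=0$ and tends to infinity with $p_0$. Hence we can fix $p_0>0$ such that

$$U(0)=1+c_1+c_2.$$

Since $U(0)>c_1$, we have $z>0$.

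For a pattern with $q_r=x<q_r^*$,

$$F(\mathbf q)=U(0)f+U(x)D-(c_1+c_2)f-c_{3-r}D=D\,\big(\psi_r(x)+U(x)-c_{3-r}\big)\ge0.$$

Also $F(\mathbf q^*)=t^*>0$. We have a certificate whose zeros are exactly the patterns with $q_1\in[\alpha,\beta]$ or $q_2=z$. Its measure $\lambda$ has an atom at $m_0$ and density $-\psi_1''$ on $(\alpha,\beta)$.

**The population.** Mix $q_1\sim\nu$ and $q_2=z$ in the proportions that make $|\sigma_1|=|\sigma_2|$. By (5) this law is tight. Take its induced profile.

**Uniqueness.** Take any full-share equilibrium and scale its weights so that $t_{min}=1$. By Proposition 3.3 ii), the pattern $\mathbf q^*$ has weight zero and $\sigma_2=(1-\phi)\delta_z$. Moreover, $\sigma_1$ is carried by $[\alpha,\beta]$ and has mass $1-\phi$. At the atom $m_0$ we get

$$A(m_0)=m_0\phi+(m_0-z)^+(1-\phi).$$

This determines $\phi$, because $z>0$.

The equality $L=A$ now determines $m\mapsto\int(m-x)^+d\sigma_1$ on $[\alpha,\beta]$. This function vanishes before $\alpha$ and has slope $1-\phi$ after $\beta$. It is thus determined everywhere, and so is its second derivative $\sigma_1$. Dividing each $\sigma_r$ by $D_r$ and normalizing recovers the law of flows. ∎

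### 4.3 The dichotomy

Call a delay **standard** if it is a polynomial of degree at most four with nonnegative coefficients. A **BPR** delay has the form $t_r(q)=a_r+b_rq^d$ with $a_r,b_r>0$ and real $d\ge1$.

**Proposition 4.3 (Shape of $\psi_r$).**

i) If $t_1'$ and $t_2'$ are concave, both $\psi_r$ are strictly convex.

ii) If $t_{3-r}$ is standard or BPR and $t_r(0)\ge t_{3-r}(0)$, then $\psi_r$ is strictly convex.

iii) If both delays are standard, $x>0$ and $\psi_r''(x)\le0$, then $x\psi_r'(x)<1+\psi_r(x)$.

*Proof.* i) As a function of $x$, $S$ is concave with derivative $-k$, where $k=s''-f''$. If $k\le0$, then (4) applies directly. Otherwise, with $h=q_r^*-x$,

$$D=\int_x^{q_r^*}S\le Sh-\frac{kh^2}2\le\frac{S^2}{2k},$$

and (4) applies again.

ii) Here $D\le s-t_{3-r}(0)$. For a BPR delay this gives $Ds''\le s'^2$. For a standard delay, checking each monomial gives

$$s-t_{3-r}(0)\le ys'-\tfrac14y^2s''. \tag{8}$$

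Hence $Ds''\le s'(ys'')-\frac14(ys'')^2\le s'^2$. In both cases (4) gives $\psi_r''>0$.

iii) See the Appendix. ∎

**Theorem 4.4 (Two or uncountably many).** Let both delays be standard, labelled so that $t_1(0)\le t_2(0)$.

i) If $\psi_1$ is convex, the conclusion of Theorem 4.1 holds.

ii) Otherwise the conclusion of Theorem 4.2 holds on some interval $[\alpha,\beta]$.

*Proof.* By Proposition 4.3 ii), $\psi_2$ is strictly convex. This proves i).

For ii), let $x_0=\inf\{x>0:\psi_1''(x)<0\}$. Then $\psi_1'$ is nondecreasing on $[0,x_0]$ and $\psi_1''(x_0)\le0$. Inequality (7) holds at $\alpha=x_0$: trivially if $x_0=0$, and by Proposition 4.3 iii) otherwise. By continuity it holds for all nearby $\alpha$. Choose such an $\alpha>0$ with $\psi_1''(\alpha)<0$, and take $\beta$ slightly larger. ∎

**Corollary 4.5 (The BPR threshold).** Let both delays be BPR with the same exponent $d$. If $d\le2$ or $a_1=a_2$, Theorem 4.1 applies. Theorem 4.2 applies if

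$$d>2\quad\text{and}\quad(d+1)\,b_2<(d-1)(a_2-a_1). \tag{9}$$

Networks satisfying (9) exist for every $d>2$.

*Proof.* The first claim follows from Proposition 4.3 i) and ii). Under (9), $\psi_2$ is strictly convex by Proposition 4.3 ii). Since $t_1'(0)=t_1''(0)=0$, formula (4) gives

$$D_1(0)^3\,\psi_1''(0)=a_1d\,b_2\big[(d+1)b_2-(d-1)(a_2-a_1)\big]<0.$$

So all sufficiently small $0<\alpha<\beta$ work. Under (9), the assumption that both routes are used requires only $b_1>a_2-a_1$. ∎

### 4.4 An open set of populations

The profiles of Theorem 4.2 leave the fleet no slack. For a fleet that minimizes cost, uncountably many patterns are needed without such fine tuning.

**Theorem 4.6 (Cheapest routings).** Consider two BPR routes satisfying (9). There is $\gamma^\circ>1$ with the following property. If $\gamma$ is continuous, $\gamma(0)>\gamma^\circ$ and full share is attainable, then no cheapest full-share equilibrium uses countably many patterns. These profiles include a nonempty open subset of the continuous profiles, in the supremum norm.

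*Proof.* Let $\xi=\psi_1^{-1}$ and $\zeta(\rho)=\rho/t_1(\xi(\rho))=1/D_1(\xi(\rho))$. At $\rho=\psi_1(0)$ we have $\xi''>0$, because $\psi_1''(0)<0$. At the same point $\zeta''=0$, because $t_1'(0)=t_1''(0)=0$. With $M=\max_rt_r(1)$, choose $x_0\in(0,q_1^*)$ such that

$$\xi''>M|\zeta''|\quad\text{on }[\psi_1(0),\psi_1(x_0)].$$

Put $\gamma^\circ=1+1/(\psi_1(x_0)+\psi_2(0))$.

**Step 1: every full-share equilibrium has $\sigma_1((0,x_0))>0$.** Suppose not. Let $k=\min_r|\sigma_r|$ and $k_0=\sigma_1(\{0\})$. By (5), $L(m)\ge m(\phi+k_0)$. Letting $m\to0$ in (2) gives $\gamma(0)\le(\phi+k)/(\phi+k_0)$, so $k>k_0$. But $\phi\ge(k-k_0)(\psi_1(x_0)+\psi_2(0))$. Hence $\gamma(0)\le1+(k-k_0)/\phi\le\gamma^\circ$, a contradiction.

**Step 2: splitting an atom lowers the cost.** If there are countably many patterns, $\sigma_1$ has an atom $\eta\delta_x$ with $0<x<x_0$. Then $L$ has a convex kink at $x$, while $A$ is $C^1$. So (2) is strict at $x$, and hence on a neighbourhood of $x$.

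With $\rho=\psi_1(x)$ and small $h>0$, replace the atom by

$$\tfrac\eta2\big(\delta_{\xi(\rho-h)}+\delta_{\xi(\rho+h)}\big).$$

This preserves $\phi$ and $t_{min}$. By (5), $L$ is unchanged to the left of the two new points and changes by $O(h)$ between them. To their right it decreases by $\frac\eta2\xi''(\rho)h^2+o(h^2)>0$. Thus (2) still holds, and Proposition 3.1 gives a full-share equilibrium.

The total weight of days has become $1+\frac\eta2\zeta''(\rho)h^2+o(h^2)$. Since $\overline T\le M$, the cost after normalization is

$$\overline T-\tfrac\eta2\big(\xi''(\rho)+\overline T\,\zeta''(\rho)\big)h^2+o(h^2)<\overline T.$$

**Step 3: the open set.** Take $x>0$ so small that $\phi:=\psi_1(x)+\psi_2(x)<\psi_1(x_0)+\psi_2(0)$. Consider the two-pattern priority routing with $\sigma_1=\sigma_2=\delta_x$. It has $t_{min}=\phi+1$, with $T=\phi$ on $[0,x]$ and $T=\phi+2$ afterwards. It attains full share whenever

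$$\gamma^\circ<\gamma(0)<1+\frac1\phi\quad\text{and}\quad\gamma(x)<\frac{\phi+1}{\phi+2}.$$

These conditions define a nonempty open set. ∎

## 5 Three or more routes

On two affine routes, two patterns suffice by Proposition 4.3 i). With a third route, no countable number does.

**Theorem 5.1 (Prescribed law on identical affine routes).** Let $R\ge3$, let $t_r(q)=1+q$ for all $r$, and let

$$J=\Big(\frac16,\ \frac{R-1}{6(R-2)}\Big).$$

For every probability measure $\nu$ on $J$ there is a profile for which full share is attainable and, in every full-share equilibrium, $1-\max_rq_r$ has law $\nu$.

*Proof.* Put

$$n=R-2,\qquad\theta=\frac n{n+1},\qquad k=\frac16,\qquad v_1=k\Big(1+\frac2n\Big)\le\frac12.$$

Then $J=(k,k/\theta)\subset(k,v_1)$ and $\theta(v_1+k)=2k$.

**Step 1: the weights.** On $[0,v_1]$ define

$$P(v)=1+k-2v,\qquad Q(v)=P(v)-\theta(v_1-v),\qquad\Delta=\frac{(\sqrt P-\sqrt Q)^2}{\theta}.$$

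Both $P$ and $Q$ decrease to $P(v_1)>0$. We have $\Delta(v_1)=\Delta'(v_1)=0$ and

$$\Delta''=\frac{\theta P(v_1)^2}{2(PQ)^{3/2}}>0.$$

Extended by zero to $[0,1]$, the function $\Delta$ is convex and nonincreasing. So

$$V(m)=\min\{m,\ k-\Delta(m)\}$$

is concave and nondecreasing. It equals $k-\Delta$ on $[k,1]$.

We claim that $V(m)=m$ on $[0,\bar u]$, where $\bar u=k(1+\theta)/2=k-k/(2n+2)$. For $m\le k$ we have $P\ge Q\ge Q(k)\ge2/3$. Hence

$$\Delta(m)=\frac{\theta(v_1-m)^2}{(\sqrt P+\sqrt Q)^2}\le\frac38\,\theta(v_1-m)^2.$$

This gives $\Delta(0)\le3/32<k$. Since $v_1-\bar u\le5k/(2n)$, it also gives $\Delta(\bar u)\le\frac{25}{64}\cdot\frac k{n+1}<k-\bar u$. The claim follows by convexity of $m+\Delta(m)$.

Take $w=V'$ and $c_r=(k+k^2/n)/(R+1)$. The measure $\lambda$ has density $\Delta''$ on $J$.

**Step 2: this is a certificate.** Sort a pattern so that $q_1\le\dots\le q_R$, and put $m_j=q_1+\dots+q_j$. Since $\sum_rt_r=R+1$ and $\int w=k$,

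$$F(\mathbf q)+\frac{k^2}n=\sum_{j=1}^Rq_j\big(V(m_j)-V(m_{j-1})\big)=kq_R-\sum_{j=1}^{R-1}(q_{j+1}-q_j)V(m_j).$$

Increasing any of the values $V(m_1),\dots,V(m_{R-1})$ can only lower this expression. Put $u=m_n$ and $v=m_{n+1}=1-q_R$.

Suppose first that $u>k$. Replace $V(m_j)$ by $\min(m_j,k)$. The expression becomes $\sum_{j\le n}q_jM_j$, where $0\le M_j\le q_j$ and $\sum_{j\le n}M_j=k$. This is at least $\sum_{j\le n}M_j^2\ge k^2/n$. Equality would force $q_j=M_j=k/n$ for all $j\le n$, and so $u=k$. Thus $F>0$.

Suppose now that $e:=k-u\ge0$. Replace $V(m_j)$ by $m_j$ for $j\le n$, and replace $V(v)$ by $k-\Delta$, where $\Delta=\Delta(v)$. Using $\sum_{j\le n}q_j^2\ge u^2/n$, we obtain

$$\begin{aligned}F(\mathbf q)&\ge\frac{u^2-k^2}n+(v-u)(k-\Delta-u)+(1-v)\Delta\\&=\frac{e^2}\theta-e\,(v_1-v+\Delta)+(1+k-2v)\Delta.\end{aligned}\tag{10}$$

For $v\ge v_1$ the right side is nonnegative, since $\Delta=0$. For $v\le v_1$ put $e(v)=P-\sqrt{PQ}$. The definitions give

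$$\theta(v_1-v+\Delta)=2e(v),\qquad\theta P\Delta=e(v)^2.$$

So the right side of (10) equals $(e-e(v))^2/\theta$.

We conclude that $F\ge0$ and that every zero has $u\le k$. Every zero with $v\in J$ has

$$u=u(v):=k-e(v)=\tfrac\theta2\big(v+k-\Delta(v)\big).$$

**Step 3: a curve of zeros.** For $v\in J$ we have $0<u(v)<\min(\theta v,\bar u)$ and $v<1/3$. Therefore

$$\mathbf q(v)=\Big(\frac{u(v)}n,\dots,\frac{u(v)}n,\ v-u(v),\ 1-v\Big)$$

is a sorted pattern. By Step 1, every estimate leading to (10) is an equality for it. Hence $F(\mathbf q(v))=0$.

Draw $v\sim\nu$ and permute the routes uniformly at random. The resulting law $\pi$ is tight, with $t^\pi=1+1/R$. Take its induced profile.

**Step 4: uniqueness.** Consider any full-share equilibrium. By Proposition 3.3 ii), its route means are equal, so $t_{min}=1+1/R$. By the same proposition, $L$ agrees on $J$ with the corresponding function of $\pi$.

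For a zero of $F$, the only possible kink of $L_{\mathbf q}$ in $J$ is at $v$, because $u\le k$. If $v\in J$, the slope jumps there by $q_R-q_{R-1}=1-2v+u(v)\ge1/3$. Thus, on $J$, the measure $L''$ is the law of $v$ multiplied by a fixed positive function. The law of $v$ therefore agrees with $\nu$ on $J$. Since $\nu(J)=1$, the two laws coincide. ∎

## 6 The price of finitely many patterns

**Theorem 6.1 (Inverse square law).**

i) Take a profile constructed in Theorem 4.2 or Theorem 5.1 with $\nu$ uniform. There is $c>0$ such that every equilibrium with at most $N$ patterns has market share at most $1-c/N^2$. Moreover, if a routing with at most $N$ patterns satisfies $\gamma T\le(1+\delta)t_{min}$ almost everywhere, with $\delta\ge0$, then $\delta\ge c/N^2$.

ii) For each profile constructed in Theorem 4.2 there is $C$ such that, for all large $N$, some equilibrium with at most $N$ patterns has market share at least $1-C/N^2$.

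iii) For any two routes as in Section 4 there is $C$, depending only on the delays, with the following property. If a profile admits full share and $N\ge3$, then some routing with at most $N$ patterns satisfies $\gamma T\le(1+C/N^2)t_{min}$ almost everywhere.

*Proof.* i) Both constructions satisfy the hypotheses of Proposition 3.3 iii), on $(\alpha,\beta)$ and on $J$ respectively. In an equilibrium the deficit is at most $|H|$, since $T=t_{min}$ on $H$. In the second statement the deficit is at most $\delta A(1)$.

For ii) and iii), note first that $\psi_r''\ge-\kappa$ for some $\kappa>0$. Indeed, $s'$ is bounded away from zero and $s''$ is bounded. So (4) gives $\psi_r''>0$ when $D$ is small, and a uniform lower bound otherwise.

Consequently, pooling days whose flows lie in an interval of length $1/n$ raises $\phi$ by at most $\kappa/n^2$ times their $\sigma$-mass. If $\phi$ falls, we can restore it by adding a day with pattern $\mathbf q^*$, which changes nothing else in (5).

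ii) Start from the priority routing. Let $H=[0,\eta]$, with $\eta<\min(\alpha,z)$, use route 2 every day. These drivers are already there when route 2 is faster. On the other days $q_1$ drops by $\eta$, and we reweight those days to keep $\sigma$ unchanged. Then $\phi$ falls by at least $\eta\,|\sigma_1|\min_{[0,\beta]}\psi_1'$.

Now pool those days into at most $n$ patterns. For large $n$ we may take $\eta=\kappa/(n^2\min_{[0,\beta]}\psi_1')$, so that $\phi$ has not increased overall. Restore it with a day of pattern $\mathbf q^*$ on which $H$ uses route 2. This is possible because $\eta<z<q_2^*$.

The members' mean times and the two equal route means are now as they were at the start. We have an equilibrium with at most $n+2$ patterns and share $1-\eta$.

iii) Start from a full-share equilibrium. Cut each $[0,q_r^*)$ into $n$ equal intervals, pool each of them, and restore $\phi$ if it fell. At most $2n+1$ patterns remain. Since $|\sigma|\le\phi/\min_r\psi_r(0)$, the new value $\tilde\phi$ satisfies

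$$\phi\le\tilde\phi\le(1+\delta)\phi,\qquad\delta=\frac{\kappa}{n^2\min_r\psi_r(0)}.$$

By (5), $t_{min}$ has not decreased and each $T(i)$ has grown by a factor of at most $1+\delta$. ∎

**Remark 6.2 (Finitely many types).** Suppose $\gamma$ takes $K$ values and full share is attainable. Then $K+R+1$ patterns suffice, by the usual Carathéodory argument (compare [5]). Average the plans within each type, and write the mean of the vector of $K$ type times and $R$ route times as a convex combination of at most $K+R+1$ of its daily values.

Conversely, if $\nu$ in Theorem 4.2 consists of $K-2\ge1$ atoms, the induced profile has at most $K$ types and needs $K-1$ patterns. On those networks, the worst case for $K$ types therefore lies between $K-1$ and $K+3$.

## 7 Illustrative scenarios

### 7.1 Two equivalent routes

The example in [1, Section 6.3] uses two equal affine delays. The benchmark network of [3] uses two equal quadratic delays. By Corollary 4.5, two patterns suffice for the equilibria of Definition 2.1 on both networks, whatever the population. These networks therefore cannot exhibit the effect described here.

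### 7.2 A short narrow road and a long wide road

Let $t_1(q)=1+2q^4$ and $t_2(q)=2+q^4/5$. Both delays are strictly convex, and (9) holds. For $r=1$ and $x\in[0,0.1]$ we have

$$D\ge1,\qquad fs''-f''s\ge1.41,\qquad S\le0.81,\qquad f's+fs'\le0.82.$$

By (4), $\psi_1''<0$ and $\psi_1'<1$ there. Theorem 4.2 thus applies with $[\alpha,\beta]=[0.02,0.1]$, $p=1$ and $m_0=0.01$.

Here $z=m_0$. Indeed, $\psi_2'\ge16>w$ beyond $m_0$, so $z\le m_0$. Also $\int_0^zw=1+c_2+\psi_2(z)>3$, so $w>300>\psi_2'$ on $[0,m_0]$.

For uniform $\nu$, the induced population is as follows, rounded to two decimals.

| Share of drivers | Discount factor |
|---|---|
| 1% | 1.33 |
| 1% | 1.00 |
| 8% | decreasing continuously from 1.00 to 0.80 |
| 90% | 0.80 |

These factors are comparable to the values 1.3 and 0.7 used in [1]. The fleet can keep all these drivers. To do so, it must draw the flow on route 1 uniformly from $[0.02,0.1]$ on the days when that route is faster.

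### 7.3 Three equivalent routes

Add a third route with delay $1+q$ to the network of [1, Section 6.3], and take $\nu$ uniform in Theorem 5.1. The induced discount factors range from about $0.76$ to about $1.21$. Full share is attainable, and it requires the flow on the busiest route to be uniform on $(2/3,5/6)$.

## 8 Discussion

Our answers to the three questions are:

- **(Q1)** On two standard routes, both used at Wardrop equilibrium, two patterns suffice for every population exactly when both $\psi_r$ are convex. Strict convexity of the delays does not ensure this.
- **(Q2)** On the networks of Theorems 4.2 and 5.1, every distribution on a fixed interval of flows is forced by some population. A regulator therefore cannot assume that strategic randomization will show up as a few repeated flow values.
- **(Q3)** For uniform $\nu$, the loss of market share with $N$ patterns is of order at least $N^{-2}$, and of exactly that order in the two-route constructions. On two routes, of the order of $\delta^{-1/2}$ patterns are sufficient, and sometimes necessary, to approximate a full-share equilibrium with relative tolerance $\delta$.

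The following problems remain open:

- Characterizing the two-route networks on which two patterns suffice, for general convex delays. Our converse needs condition (7), which we derived from non-convexity only for standard delays.
- Deciding which networks with three or more routes admit a bound on the number of patterns that is independent of the population.
- Deciding whether $N$ patterns attain market share $1-O(N^{-2})$ for every population that admits full share.

## Appendix: Proof of Proposition 4.3 iii)

By (4), $x\psi_r'\le xSs/D^2$, while $1+\psi_r=s/D$. It suffices to prove that $xS<D$. Suppose instead that $D\le xS$, and put

$$Z=\frac{y(s''-f'')}S,\qquad B=\frac{yf''}S\ge0.$$

Since $\psi_r''\le0$, inequality (4) gives

$$2\le Z\,\frac D{yS},\qquad\text{and hence}\qquad Z\ge\frac{2y}x. \tag{11}$$

Standard delays satisfy $ys''\le3s'$ and $xf''\le3f'$. Adding these gives

$$B\le y(3-Z). \tag{12}$$

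In particular $Z\le3$, so $x\ge2/5$ by (11).

For $u\ge x$ we have $t_r''(u)\le f''u^2/x^2$. Taylor's formula then gives

$$t_r(1)-f\le yf'+y^2f''\,\frac{1+2x+3x^2}{12x^2}.$$

Add (8) and use $t_{3-r}(0)<t_r(1)$ to obtain

$$\frac D{yS}<1-\frac Z4+B\,\frac{1+2x}{12x^2}.$$

Multiply by $Z$, and use (11), (12) and $Z-Z^2/4\le1$. This yields

$$1<Z(3-Z)\,G(x),\qquad G(x)=\frac{(1-x)(1+2x)}{12x^2}.$$

The function $G$ is decreasing. If $x\ge4/9$, the right side is at most $\frac94\cdot\frac{85}{192}<1$. If $2/5\le x\le4/9$, then $Z\ge5/2$ by (11), and the right side is at most $\frac54\cdot\frac9{16}<1$. Both cases are contradictions. ∎
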